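# Max Pooling at Fixed Depth with Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max pooling layer can be replaced by ReLU neurons whose weights depend on the gap between its two largest inputs. Šíma and Cabessa reduced these weights to their $r$th root at the price of depth $2r+2$. We ask whether this depth-weight trade-off is inherent, and show that it is not. For every $r$, the same weight is achieved in depth 5 by a neural network (NN) whose size is polynomial in the number $n$ of inputs. More generally, depth $k+4$ and size $n^{O(kr^{1/k})}$ suffice. For $b$-bit integer inputs, this yields NNs of depth $d$ and weight at most 1 whose size and common weight denominator are $\exp O(d\,b^{1/(d-3)}\log n)$. As a lower bound, we prove for $n\ge b$ that the product of the size, the rounded-up weight and the denominator must be $\exp\Omega(b^{1/d})$. Apart from the factor $d\log n$, the two bounds differ by three layers.

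**Keywords:** Max pooling · ReLU · Depth-weight trade-off · Rational weights

## 1 Introduction

Replacing max pooling by ReLU neurons turns a convolutional network into a uniform object that is easier to analyze. The maximum $\mathrm{MAX}_n$ of $n$ nonnegative numbers is computed by a tournament of size $n$, but its depth is logarithmic. Šíma and Cabessa [9] showed that the depth becomes independent of $n$ if the largest input $\mu_1$ and the next smaller value $\mu_2$ satisfy $\mu_1/(\mu_1-\mu_2)\le\kappa$. Every finite data type guarantees such a bound. Their NN suppresses the nonmaximal inputs in $r$ successive rounds, and it has size $rn^2+n+1$, depth $2r+2$, and weight at most $\kappa^{1/(2r)}$.

Each round works on the result of the previous one, so smaller weights seem to require more layers. In this paper, we ask whether they really do. *Must the depth of polynomial-size NNs for $\mathrm{MAX}_n$ grow when the exponent of $\kappa$ in their weight tends to zero?*

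The answer is negative. After fixing the model (Section 2), we give two upper bounds (Section 3). Under exactly the assumption of [9], and with the same weight, depth 5 and size $n^{O(r)}$ suffice. In depth $k+4$, the size drops to $n^{O(kr^{1/k})}$ (Theorem 1). For $b$-bit integers, we obtain NNs of fixed depth and weight at most 1 whose size is subexponential in $b$ (Theorem 2). As a lower bound (Section 4), we show that this dependence on $b$ is nearly optimal when the denominator of the weights is also counted (Theorem 3 and Corollary 1).

Most earlier work concerns exact computation on all real inputs. The depth $\lceil\log_2 n\rceil+1$ of the tournament [1] is optimal for integer weights [5]. If a prime $p$ does not divide the denominators of the weights, then $\lceil\log_p n\rceil$ hidden layers are needed [2], which is almost attained for binary fractions [3]. Recently, two hidden layers were shown to suffice for unrestricted rational weights [4] (see also the concurrent work [10]). The explicit formula in [4], however, sums over all orderings of the inputs, and the published lower bounds on the size are at most quadratic [7].

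With a gap, Safran et al. [8] achieve depth 3 and quadratic size, using weights inversely proportional to the gap. To our knowledge, all published constructions of polynomial size and fixed depth $d$ need weight $\kappa^{\Omega(1/d)}$. We apply the two-layer theorem only to a few quantities at a time, whose number depends on $r$ and not on $n$. Our lower bound transfers the volume congruences of [2, 5] from real inputs to a finite data type.

## 2 A Formal Model of NNs and Their Cost

We use the model of [9]. A NN is a directed acyclic graph whose neurons are arranged in layers $0,\dots,d$, where $d$ is its *depth*. Connections lead to higher layers and may skip layers. We allow empty layers. Layer 0 holds the inputs $x_1,\dots,x_n\ge0$, and layer $d$ holds the single output neuron.

Every non-input neuron applies $R(\xi)=\max(0,\xi)$ to its excitation $\xi$, which is a weighted sum of the states of its predecessors plus a real bias. The *size* $s$ is the number of non-input neurons. The *weight* is the largest absolute value of a connection weight. As in [9], the biases are not restricted.

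Let $\mu_1=\max_i x_i$, and let $\mu_2$ be the largest input below $\mu_1$, or $0$ if there is none. Thus the maximum may be attained several times. The gap assumption of [9, Theorem 2] is

$$\mu_1=0\qquad\text{or}\qquad (w+1)^r\ \ge\ \frac{\mu_1}{\mu_1-\mu_2}. \tag{1}$$

For a NN of weight $w>0$ whose connection weights are rational with least common denominator $q$, we define the *cost*

$$K=q\,\lceil w\rceil\,(s+n).$$

Up to an additive constant, $\log K$ bits suffice to store the numerator of a weight together with the address of a neuron. All logarithms are binary, and the constants in $O$ and $\Omega$ are absolute. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator.

## 3 Upper Bounds

We need a quantitative form of the theorem of Brunck et al. [4] in which the first layer only compares pairs of arguments. We include a short proof in order to have explicit bounds. Its integral was suggested by the factorial coefficients in [4].

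**Lemma 1.** *For every $N\ge2$, the function $N!\max(t_1,\dots,t_N)$ on $\mathbb R^N$ is a sum of at most $10^NN!$ terms $\pm R(\sigma)$. Each $\sigma$ is a sum of at most $2N$ terms $\pm\max(t_i,t_j)$, where $i=j$ is allowed.*

*Proof.* For nonnegative reals $y$ and $z_j$, $j\in U$, where $|U|=h$, put $P_U(X)=\prod_{j\in U}(X-z_j)$ and

$$J_U(y)=(h+1)!\int_0^{\tau}P_U(X)\,dX,\qquad \tau=\max\big(\{y\}\cup\{z_j\mid j\in U\}\big).$$

The polynomial $(X-y)P_U$ vanishes at $\tau$, and its derivative is $(h+1)P_U+\sum_j(z_j-y)P_{U\setminus\{j\}}$. Integrate this derivative over $[0,\tau]$. In the $j$th summand, the smaller of $y$ and $z_j$ can be omitted from the definition of $\tau$. Hence

$$J_U(y)=h!\,y\,P_U(0)+\sum_{j\in U}\Big(\big(\max(y,z_j)-z_j\big)J_{U\setminus\{j\}}(y)-\big(\max(y,z_j)-y\big)J_{U\setminus\{j\}}(z_j)\Big),$$

and $J_\emptyset(y)=y$. By induction, $J_U(y)$ is a fixed sum of at most $5^hh!$ signed products of $h+1$ factors. Each factor is the maximum of two, possibly identical, variables.

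Let $\theta=t_1+\dots+t_N$. For $V\subsetneq[N]$, put $M_V=\max_{j\notin V}t_j$ and

$$\Gamma_V=\sum_{V\subseteq S\subseteq[N],\ S\ne\emptyset}\frac{(-1)^{N-|S|}}{|S|}\,R\Big(\sum_{j\in S}(M_V-t_j)\Big).$$

For $V\neq\emptyset$ and $\lambda>0$, evaluate $J_U(0)$ with $h=N-1$ variables, namely $e^{\lambda t_j}$ for $j\notin V$ together with $|V|-1$ zeros. Each product either vanishes identically or equals $e^{\lambda g}$, where $g$ is a sum of $N$ terms $\max(t_i,t_j)$. Computing the integral directly, we get

$$\sum\pm e^{\lambda g}=N!\sum_{S\supseteq V}\frac{(-1)^{N-|S|}}{|S|}\exp\Big(\lambda\theta+\lambda\sum_{j\in S}(M_V-t_j)\Big).$$

For fixed $t_1,\dots,t_N$, exponentials with distinct exponents are linearly independent functions of $\lambda$. We may therefore replace each $e^{\lambda\gamma}$ on both sides by $R(\gamma-\theta)$, which gives

$$N!\,\Gamma_V=\sum\pm R(g-\theta)\qquad\text{for }V\ne\emptyset, \tag{2}$$

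with at most $5^{N-1}(N-1)!$ terms.

Next, we have $\sum_{V\subsetneq[N]}(-1)^{|V|}\Gamma_V=0$. To see this, assume $t_1\ge\dots\ge t_N$, and group the summands by $S$ and by the least index $i\notin V$, so that $M_V=t_i$. If $S$ contains some $j>i$, then toggling the membership of $j$ in $V$ cancels the group. Otherwise the argument of $R$ is nonpositive.

Finally, the average of $t_j$ over $S$, averaged over all $S$ of a given size, is $\theta/N$. Thus $\Gamma_\emptyset=(-1)^N(\theta/N-\max_jt_j)$, and

$$\max_jt_j=\frac\theta N+\sum_{\emptyset\ne V\subsetneq[N]}(-1)^{N-|V|}\,\Gamma_V .$$

The lemma follows from (2) and $\theta=R(\theta)-R(-\theta)$. □

The following theorem removes the sequential rounds. Inputs close to the maximum are marked at all scales in parallel, using the sums of rectified differences from [8, 9]. The maximum is then approached along chains of marked inputs, and all chains are evaluated at once. Long chains are divided into blocks, as in Nepomnjaščiĭ's simulation of sequential computations [6]. The pairwise form of Lemma 1 lets each level of blocks occupy just one layer.

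**Theorem 1.** *For all integers $n\ge2$ and $r,k\ge1$ and every real $w\ge0$, there is a NN of depth $k+4$, size $n^{O(kr^{1/k})}$, and weight at most $\max(1,\sqrt w)$ that computes $\mathrm{MAX}_n$ on all inputs satisfying (1). In particular, depth 5 and size $n^{O(r)}$ suffice.*

*Proof.* Let $m=\lceil(r+1)^{1/k}\rceil$, so that $2\le m\le3r^{1/k}$. Increasing $r$ preserves (1), so we assume $r=m^k-1$. We aim at size $n^{O(km)}$, and first treat the case $m\le n$.

Put $u=x_1+\dots+x_n$, $W=2n(w+1)$, and $\delta_j=uW^{-j}$ for $j\in\{0,\dots,r\}$. Call an index $a\in[n]$ *$j$-good* if $\mu_1-x_a\le\delta_j$. We have $\mu_1\le u\le n\mu_1$, and for $\mu_1>0$ assumption (1) gives $\delta_r<\mu_1-\mu_2$. Hence

$$\text{every index is $0$-good, and every $r$-good index $a$ has }x_a=\mu_1. \tag{3}$$

Set $\varepsilon_j=\delta_j$ for $j<r$, and $\varepsilon_r=0$. Then $\mu_1-x_a\le\varepsilon_j$ for every $j$-good $a$.

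With $C=n^{km}$, define the *flags*

$$p_{ja}=R\Big(C\delta_{j-1}-CW\sum_{i=1}^nR(x_i-x_a)\Big)\qquad\text{for } j\in[r],\ a\in[n].$$

The inner sum is at least $\mu_1-x_a$, and it vanishes if $x_a=\mu_1$. Therefore

$$p_{ja}>0\ \text{ implies that $a$ is $j$-good},\qquad\text{and}\qquad\sum_{a=1}^np_{ja}\ge C\delta_{j-1}. \tag{4}$$

*Estimates of the maximum.* A *segment* is a set $I=\{i,\dots,j\}\subseteq\{0,\dots,r\}$ of size $tm^\ell$, for integers $\ell\ge0$ and $1\le t\le m$. Put $c(I)=\ell(m-1)+t-1$. This value does not depend on the representation of $|I|$, and $n^{c(I)}\le C$. By induction on $|I|$, we define numbers $E_a^I$ for $a\in[n]$ such that

$$E_a^I\le\mu_1,\qquad\text{and}\qquad E_a^I\ge\mu_1-n^{c(I)}\varepsilon_j\quad\text{if $a$ is $i$-good.} \tag{5}$$

For $|I|=1$, take $E_a^I=x_a$. Otherwise, write $|I|=tm^\ell$ with $2\le t\le m$. Split $I$ into the head $I'=\{i,\dots,h-1\}$ of size $m^\ell$ and the tail $I''=\{h,\dots,j\}$, which is a segment with $c(I'')=c(I)-1$. Put $\eta=n^{c(I'')}\varepsilon_j$, $\beta_0=E_a^{I'}$, and

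$$\beta_e=E_a^{I'}+p_{h1}+\dots+p_{he},\qquad z_e=E_e^{I''}-(e-1)\eta\qquad\text{for }e\in[n].$$

Consider the set

$$Y=(-\infty,\beta_0)\ \cup\ \bigcup_{e=1}^n\Big([\beta_{e-1},\beta_e)\cap(-\infty,z_e)\Big).$$

If $[\beta_{e-1},\beta_e)$ is nonempty, then $e$ is $h$-good by (4), and (5) for $I''$ gives

$$\mu_1-e\eta\ \le\ z_e\ \le\ \mu_1-(e-1)\eta. \tag{6}$$

Thus $z_e$ is nonincreasing along the nonempty intervals, so $Y$ is closed downwards. It is a finite union of right-open intervals, and hence has the form $(-\infty,E_a^I)$. This defines $E_a^I$, and $E_a^I\le\mu_1$ because $\beta_0$ and all $z_e$ are at most $\mu_1$.

If $a$ is $i$-good, then $\beta_0\ge\mu_1-C\delta_{h-1}$ by (5) for $I'$, so $\beta_n\ge\mu_1$ by (4). According to (6), every $y<\mu_1-n\eta$ then lies in $Y$. This proves (5). In particular, (3) and $\varepsilon_r=0$ give

$$E_1^{\{0,\dots,r\}}=\mu_1. \tag{7}$$

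*Expansion of the estimates.* The definition of $Y$ says that for all real $y$,

$$\mathbf 1[y\ge E_a^I]=\mathbf 1[y\ge\beta_n]+\sum_{e=1}^n\big(\mathbf 1[y\ge\beta_{e-1}]-\mathbf 1[y\ge\beta_e]\big)\,\mathbf 1[y\ge z_e]. \tag{8}$$

A *term of rank $\ell$* is a function $E_a^I+\alpha$, where $|I|=m^\ell$ and the *offset* $\alpha$ is a linear combination of $u$ and the flags. A *pair of rank $\ell$* is the maximum of two such terms, possibly identical.

Let $F$ be a term of rank $\ell+1$. Apply (8), with $y$ shifted by the offset, and keep applying it to the tails, $m-1$ times in all. This writes $\mathbf 1[y\ge F]$ as a signed sum of at most $(2n+1)^{m-1}$ products. Each product has at most $m$ factors $\mathbf 1[y\ge G]$ with $G$ of rank $\ell$. The form of the expansion does not depend on $y$ or on the input.

Multiply the expansions of two such terms $F$ and $F'$. Since a product of these indicators is the indicator of a maximum, we obtain

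$$\mathbf 1[y\ge\max(F,F')]=\sum_\iota\pm\,\mathbf 1[y\ge M_\iota].$$

There are at most $(2n+1)^{2m}$ summands, and each $M_\iota$ is a maximum of at most $2m$ terms of rank $\ell$. Letting $y\to\infty$ shows that the signs add up to 1. Integration over a sufficiently long interval then yields $\max(F,F')=\sum_\iota\pm M_\iota$.

Now apply Lemma 1 with $N=2m$ to each $M_\iota$, repeating arguments if necessary. Every pair of rank $\ell+1$ takes the form

$$\frac1{(2m)!}\sum\pm R(\sigma), \tag{9}$$

where each $\sigma$ is a signed sum of at most $4m$ pairs of rank $\ell$. The number of summands is at most $(2n+1)^{2m}10^{2m}(2m)!=n^{O(m)}$.

*The network.* Layer 1 computes all $R(x_i-x_a)$ and the copies $R(x_i)=x_i$, through which the later layers read the inputs. Layer 2 computes the flags. A term of rank 0 is linear in these neurons, so a pair of rank 0 is provided by three neurons of layer 3:

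$$\max(F,F')=R(F)-R(-F)+R(F'-F).$$

Starting from (7), which is a pair of rank $k$, we expand recursively by (9) and use a new neuron for every occurrence of $R$. The neurons for pairs of rank $\ell$ lie in layer $\ell+3$, and the output $R(\mu_1)=\mu_1$ lies in layer $k+4$. The size is $n^{O(km)}$.

*The weights.* All connections leaving layer 3 or a higher layer have weights $\pm1$ or $\pm1/(2m)!$. Passing to the next lower rank adds to an offset at most one partial sum of flags and at most $m-1$ shifts $-(e-1)\eta$. Each shift is $u$ times a constant in $[-C,0]$. Hence the connections into layer 3 have weights of magnitude at most $2kmC$, and those from the flags are integers.

Let $\omega=\max(1,\sqrt w)$, and replace each $R(x_i-x_a)$ by $R(\omega x_i-\omega x_a)$. The weights into layer 2 then have magnitude at most $\max(C,CW/\omega)\le4nC\omega$. So all connections leaving hidden neurons have weights of magnitude at most $A\omega$, for an integer $A=n^{O(km)}$. Replace each hidden neuron by $A$ copies and divide its outgoing weights by $A$. The weight is now at most $\omega$, and the size remains $n^{O(km)}$.

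If $m>n$, Lemma 1 with $N=n$ and the same copying give a NN of depth 3, weight at most 1, and size $n^{O(n)}\le n^{O(m)}$. □

Table 1 compares the constructions. The smaller depth is paid for by the degree of the polynomial size.

| construction | depth | size | weight at most |
|---|---|---|---|
| [9, Theorem 1] | $\lceil\log n\rceil+1$ | $n$ | $1$ |
| [4], in the form of Lemma 1 | $3$ | $n^{O(n)}$ | $1$ |
| [9, Theorem 2] | $2r+2$ | $rn^2+n+1$ | $\kappa^{1/(2r)}$ |
| Theorem 1 for $k=1$ | $5$ | $n^{O(r)}$ | $\kappa^{1/(2r)}$ |
| Theorem 1 | $k+4$ | $n^{O(kr^{1/k})}$ | $\kappa^{1/(2r)}$ |

**Table 1.** NNs that compute $\mathrm{MAX}_n$ whenever $\mu_1/(\mu_1-\mu_2)\le\kappa$.

For $b$-bit unsigned integers, the depth-$d$ NN of [9] has weight about $2^{b/(d-2)}$, which is exponential in $b$ at every fixed depth. The next theorem avoids exponential growth in the weight, the size, and the denominator simultaneously.

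**Theorem 2.** *Let $d\ge5$, $n\ge2$, $b\ge1$, and $m=\lceil(b/\log n)^{1/(d-3)}\rceil+1$. The maximum of $n$ unsigned $b$-bit integers is computed by a NN of depth $d$ with rational weights of magnitude at most 1 and cost $n^{O(dm)}$.*

*Proof.* For $m>n$, use the NN from Lemma 1 as above, whose denominator is $n^{O(n)}$. Otherwise, repeat the construction with $k=d-4$, $r=m^k-1$, $W=n^m$, and the constant $u=2^b-1$. Its correctness depends on $u$ and $W$ only through (3). Since $mr\ge(m-1)^{k+1}\ge b/\log n$, we have $\delta_r<1$, so (3) holds.

The multiples of $u$ now become biases. All weights into the first three layers are therefore integers of magnitude $n^{O(km)}$, and the remaining ones are $\pm1$ or $\pm1/(2m)!$. Taking $A=n^{O(km)}$ copies of each hidden neuron gives weight at most 1, size $n^{O(km)}$, and a denominator dividing $A\,(2m)!$. □

For example, in depth 5 the cost is $2^{O(\sqrt{b\log n})}$ whenever $b\ge\log n$.

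## 4 Lower Bound

In this section, we show that the root of $b$ in Theorem 2 cannot be improved much. Write $\mathrm{Vol}$ for $N!$ times the Lebesgue measure in $\mathbb R^N$. It takes integer values on lattice polytopes. We use the following results of Averkov et al. [2, Sections 2.2, 3.1, and 3.2], which extend those of Haase et al. [5]. Let $p$ be a prime, $h\ge1$, and $N=p^h$.

**(A)** Lattice polytopes $P,P'\subset\mathbb R^N$ satisfy $\mathrm{Vol}(P+P')\equiv\mathrm{Vol}(P)+\mathrm{Vol}(P')\pmod p$.

**(B)** Suppose a function on $\mathbb R^N$ is computed by a ReLU network with integer weights, zero biases, $h$ hidden layers, and a linear output. Then it is the difference of the support functions of two lattice polytopes whose volumes $\mathrm{Vol}$ are divisible by $p$.

Skip connections do not affect (B), since $t=R(t)-R(-t)$.

A NN that is correct only on integers may behave differently between them, so we need a stable version of these volumes. For an integer $G\ge1$, a *$G$-function* is a maximum of finitely many affine functions on $\mathbb R^N$ with gradients in $\mathbb Z^N\cap[-G,G]^N$. The subdifferential $\partial A(v)$ of such a function $A$ is the lattice polytope spanned by the gradients active at $v$. The following lemma is a quantitative form of the classical continuity of Monge–Ampère measures.

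**Lemma 2.** *Let $V=N!\,(2G)^N$ and $L>12N^2V^3$. If two $G$-functions satisfy $|A-B|\le NG$ on $[-L,L]^N$, then there is a cube $Q=[-\rho,\rho]^N$, $\rho\ge0$, such that*

$$\sum_{v\in Q}\mathrm{Vol}(\partial A(v))=\sum_{v\in Q}\mathrm{Vol}(\partial B(v)). \tag{10}$$

*Proof.* Call $v$ a *vertex* of $A$ if $\mathrm{Vol}(\partial A(v))>0$. Subdifferentials at distinct points have disjoint interiors and lie in $[-G,G]^N$. Their volumes are integers, so each of $A$ and $B$ has at most $V$ vertices. Put $\eta=L/(2V+1)$. For some $j\in\{0,\dots,2V\}$, no vertex of either function has its maximum norm in $(j\eta,(j+1)\eta]$. We take $\rho=j\eta$.

Let $\tau=G/(2NV^2)$, so that $\tau\eta>2NG$. For a vertex $v\in Q$ of $A$, call $y\in\partial A(v)$ *deep* if $y\pm\tau e_i\in\partial A(v)$ for all unit coordinate vectors $e_i$. The other points of $\partial A(v)$ have $\mathrm{Vol}$ at most $N!\cdot2N\tau(2G)^{N-1}=1/(2V)$. Over all vertices, this amounts to at most $1/2$.

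If $y$ is deep and $\|v'-v\|_\infty=\eta$, then

$$A(v')-y\cdot v'\ \ge\ A(v)-y\cdot v+\tau\eta.$$

Both points lie in $[-L,L]^N$, so $B(v')-y\cdot v'>B(v)-y\cdot v$. Thus the convex function $v'\mapsto B(v')-y\cdot v'$ attains its global minimum at some $v''$ with $\|v''-v\|_\infty<\eta$. This means $y\in\partial B(v'')$.

The function $B$ has only finitely many distinct subdifferentials. So for almost every deep $y$, the point $v''$ is a vertex, and it lies in $Q$ by the choice of $j$. The left side of (10) therefore exceeds the right side by at most $1/2$. By symmetry and integrality, they are equal. □

**Theorem 3.** *Suppose that a NN of depth $d\ge2$, with rational weights of common denominator $q$ and with cost $K$, computes the maximum of $n$ unsigned $b$-bit integers. If a prime $p$ does not divide $q$ and $n>p^{d-1}$, then*

$$b\ \le\ 3(d+3)\,p^{d-1}\log K .$$

*Proof.* We may assume $b\ge2$. Let $N=p^{d-1}$, $L=2^{b-1}-1$, and $\varphi(v)=\max(0,v_1,\dots,v_N)$. For $v\in\mathbb R^N$, let $\xi(v)$ be the excitation of the output neuron on the input

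$$(L+v_1,\dots,L+v_N,L,0,\dots,0),$$

and put $f=q^d(\xi-L)$. At the integer points of $[-L,L]^N$, the output is $L+\varphi(v)>0$, so $f=q^d\varphi$ there.

Multiply the states in layer $\ell$ by $q^\ell$. All weights become integers, and $f$ is computed with $d-1$ hidden layers and a linear output. By induction, each scaled excitation and state in layer $\ell$ is a difference of two $K^\ell$-functions. Indeed, a neuron has at most $s+n$ predecessors, each contributing at most $q\lceil w\rceil K^{\ell-1}$ to the gradient bound, and $R(A-B)=\max(A,B)-B$.

Write $f=A-B_0$ in this way, and put $B=B_0+q^d\varphi$ and $G=2K^d$. Both $A$ and $B$ are $G$-functions. They agree at the integer points of $[-L,L]^N$, so $|A-B|\le NG$ on the whole cube.

Fix $v\in\mathbb R^N$. The directional derivative of $f$ at $v$ is the difference of the support functions of $\partial A(v)$ and $\partial B_0(v)$. It is also computed by a network as in (B). To obtain it, delete the biases and replace each neuron by the identity, zero, or $R$, according to whether its excitation at $v$ is positive, negative, or zero.

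Hence $\partial A(v)+P'=\partial B_0(v)+P$ for lattice polytopes $P,P'$ whose volumes are divisible by $p$. Moreover, $\partial B(v)=\partial B_0(v)+q^d\partial\varphi(v)$. By (A),

$$\mathrm{Vol}(\partial B(v))-\mathrm{Vol}(\partial A(v))\equiv q^{dN}\,\mathrm{Vol}(\partial\varphi(v))\pmod p .$$

The polytope $\partial\varphi(0)$ is the standard simplex, of volume 1, and every other $\partial\varphi(v)$ has volume 0. For every cube $Q$ containing the origin, the two sides of (10) thus differ by $q^{dN}\not\equiv0\pmod p$.

Lemma 2 now forces $L\le12N^2V^3$, where $V\le(4NK^d)^N$. Since $K\ge N+2\ge4$, we have $4N\le K^2$ and $26N^2\le K^{3N}$. Therefore

$$2^b=2L+2\le26N^2V^3\le K^{3(d+3)N}.\qquad\square$$

For binary fixed-point weights, one can take $p=3$. Their cost at a fixed depth $d$ is thus exponential in $b$ as soon as $n>3^{d-1}$. The subexponential cost in Theorem 2 is possible because its denominator contains all small primes. These primes themselves contribute to the cost, which gives the following bounds.

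**Corollary 1.** *Let $d\ge5$ and $n\ge b\ge2$. The least cost $K$ of a depth-$d$ NN computing the maximum of $n$ unsigned $b$-bit integers satisfies*

$$\Omega\big(b^{1/d}\big)\ \le\ \log K\ \le\ O\big(d\,b^{1/(d-3)}\log n\big).$$

*Proof.* The upper bound follows from Theorem 2. By Chebyshev's bound on the product of primes, the least prime $p$ not dividing $q$ satisfies $p=O(\log 2q)=O(\log K)$. If $n\le p^{d-1}$, then $b\le p^{d-1}$. Otherwise Theorem 3 applies. In both cases, $b^{1/d}=O(\log K)$. □

In particular, for fixed $d\ge5$ and $b\le n\le2^{b^{o(1)}}$, four additional layers reduce the least cost superpolynomially.

## 5 Conclusion

We asked whether small weights in a ReLU implementation of max pooling must be paid for by depth. Theorem 1 shows that they need not be: depth 5 and polynomial size allow the weight to be any fixed positive power of the inverse relative gap. For $b$-bit inputs with $b\le n\le2^{b^{o(1)}}$, Theorems 2 and 3 place the logarithm of the least cost at fixed depth $d$ between $\Omega(b^{1/d})$ and $b^{1/(d-3)+o(1)}$. The constructions are asymptotic, and they are too large to compete with those of [9] on small pooling windows.

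It remains open whether depth 4 suffices in Theorem 1, and whether the degree of the polynomial size can be made independent of $r$. Our lower bound counts the denominator, so it does not settle either question for arbitrary real weights.
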